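\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\title{\Large A Short Proof of Category Collapsing Consistency\\ for Regression with Mixed Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling categories that share a coefficient vector can make a regression much more accurate. The pairwise vector fused LASSO of Song, Zheng, Li and Xue selects the categories to pool, and their main theorem states that it selects the right ones with probability tending to one. In this paper, we prove this consistency by splitting the estimation error into two parts and noting that deleting either part cannot lower the objective. The proof needs no subdifferential, restricted estimator or dual certificate. The theorem itself needs a correction: two examples show that it is false under the irrepresentable condition as printed. We prove it under a corrected condition, and show that for regular designs with i.i.d.\ errors this condition is also necessary for consistency over the stated range of tuning parameters. The same argument applies to smooth loss functions and to adaptive weights.
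\end{abstract}

\section{Introduction}\label{sec:intro}

When a regression has both continuous and categorical predictors, each category may call for its own coefficient vector. In a study run at several hospitals, for instance, the effect of a dose may vary between some sites and be the same at others. Fitting every site separately wastes data, and fitting all of them together introduces bias. \citet{song2025} proposed the pairwise vector fused LASSO (PVF-LASSO), which lets the data decide by penalizing the Euclidean distance between every two coefficient vectors. Their main result, Theorem 2.7, asserts \emph{category collapsing consistency}: under an irrepresentable condition, the true grouping is recovered with probability tending to one whenever the tuning parameter grows faster than $\sqrt n$ and more slowly than $n$. They reach it through the Karush--Kuhn--Tucker (KKT) conditions and six lemmas, which deal with subdifferentials, contrast matrices and sums of balls.\footnote{Our account follows their main text. We have not seen their supplementary material.}

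Earlier proofs of such results follow two main lines. The first, used for convex penalties, solves the problem restricted to the true model and then constructs a subgradient to certify that this solution also solves the full problem. See \citet{zhao2006} and \citet{wainwright2009} for the LASSO, \citet{bach2008} for the group LASSO, and \citet{lee2015} and \citet{vaiter2018} for general classes of penalties. For the pairwise penalty, \citet{panahi2017} gave an explicit certificate in convex clustering, and \citet{armacki2022} extended it to general losses. Their certificate gives the shortest earlier route to collapsing consistency that we know. One must still prove that the restricted solution is consistent, expand its stationarity equation, check that the certificate is feasible, and exclude other minimizers. The second line, used for concave penalties, compares a point directly with a nearby point of the true model \citep{fan2001,ke2015,ma2017}. It relies on the penalty being flat at large differences, which is not the case for the PVF-LASSO.

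In this paper, we make the direct comparison work for the PVF-LASSO. The key is to choose the nearby point by least squares projection, so that the loss splits into two terms with no interaction. A projection of this kind also appears in KKT-based analyses of the LASSO; see \citet{buhlmann2011}. Our contributions are as follows. First, we obtain consistency from two comparisons of objective values, which apply to every minimizer. They use only Pythagoras' theorem and the triangle and Cauchy--Schwarz inequalities. Second, we show that \emph{the theorem of \citet{song2025} is false as printed}. Its irrepresentable condition constrains only consecutively labelled categories, and it allows equality; each of these leads to a counterexample. What we prove is therefore a corrected statement, with the same estimator, conclusion and range of tuning parameters. Third, we show that the correction gives nothing away. For regular designs with i.i.d.\ errors, our theorem covers every case in which the original conclusion holds throughout that range.

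The corrected condition is not new in substance. It is the condition of \citet{vaiter2018} written out for the pairwise penalty. For convergent Gram matrices, its sufficiency, and the failure of consistency when it is strictly violated, can also be derived from their theory of partly smooth regularizers. Related necessity results, including boundary cases, appear in \citet{bach2008} for the group LASSO and in \citet{graczyk2023} and \citet{hejny2024} for polyhedral penalties. Our proofs use none of these results.

The paper proceeds as follows. Section \ref{sec:lin} presents the consistency theorem for linear regression, its converse and the counterexamples. Section \ref{sec:gen} treats general losses and adaptive weights. All proofs are in the supplementary material at the end, where Section \ref{sec:mainproof} contains the whole proof of the main theorem.

\section{Category collapsing for linear regression}\label{sec:lin}

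\subsection{The model and the estimator}

There are $m$ categories, and the $n_i$ observations in category $i$ satisfy
\[
Y_i=X_i\beta_{0i}+\epsilon_i,\qquad i=1,\ldots,m,
\]
where $X_i$ is a nonrandom $n_i\times p$ matrix. Stacking these equations gives $Y=X\beta_0+\epsilon$, where $X=\mathrm{diag}(X_1,\ldots,X_m)$ has $n=\sum_i n_i$ rows. We assume $\E\epsilon=0$ and $\mathrm{var}(\epsilon)=\sigma^2I_n$, and hold $m$, $p$, $\sigma$ and $\beta_0$ fixed as $n\to\infty$. A PVF-LASSO estimate is any minimizer $\hat\beta$ over $\R^{mp}$ of
\[
L(\beta)=\|Y-X\beta\|^2+\lambda F(\beta),\qquad F(\beta)=\sum_{i<j}\|\beta_i-\beta_j\|.
\]
Here $\lambda>0$, the norm is Euclidean, and $\beta_i\in\R^p$ is the $i$th block of $\beta$. We write $a_n\prec b_n$ when $a_n/b_n\to0$.

\subsection{Definition of consistency}

Equality of the vectors $\beta_{0i}$ partitions the categories into groups $V_1,\ldots,V_s$ of sizes $r_1,\ldots,r_s$. We give the members of each group consecutive labels. Let $C_0$ be the set of pairs $i<j$ in different groups and $C_1$ the set of pairs $i<j$ in the same group. Then $F=F_0+F_1$, where
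\[
F_0(\beta)=\sum_{(i,j)\in C_0}\|\beta_i-\beta_j\|,\qquad
F_1(\beta)=\sum_{(i,j)\in C_1}\|\beta_i-\beta_j\|.
\]
Define the subspace $\cA$ and the open set $\cD$ by
\[
\cA=\{\beta:\beta_i=\beta_j\text{ for all }(i,j)\in C_1\},\qquad
\cD=\{\beta:\beta_i\ne\beta_j\text{ for all }(i,j)\in C_0\}.
\]
Both contain $\beta_0$. To say that $\hat\beta\in\cA\cap\cD$ is to say that $\hat\beta_i=\hat\beta_j$ exactly when $\beta_{0i}=\beta_{0j}$. Thus category collapsing consistency means $P(\cE_n)\to1$, where
\[
\cE_n=\{\text{every minimizer of $L$ lies in }\cA\cap\cD\}.
\]

\subsection{Design and irrepresentable conditions}

The range $\sqrt n\prec\lambda\prec n$ presupposes a scale for $X$, which \citet{song2025} leave implicit. We use the following one.

\begin{assumption}\label{as:design}
There is a constant $K$ such that, for all large $n$, $\|X\beta\|^2\le Kn\|\beta\|^2$ for all $\beta\in\R^{mp}$, and $\|X\beta\|^2\ge n\|\beta\|^2/K$ for all $\beta\in\cA$.
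\end{assumption}

The lower bound concerns only the pooled groups, so an individual $X_i$ may be rank deficient. We call the design \emph{regular} if both bounds hold on all of $\R^{mp}$. This is the case when $X\T X/n$ has a positive definite limit.

Let $A$ be the $mp\times sp$ matrix whose $(i,u)$ block is $I_p$ if $i\in V_u$ and $0$ otherwise. Its column space is $\cA$. Put
\[
\Pi=A(A\T X\T XA)^{-1}A\T X\T X .
\]
This is the least squares projection onto $\cA$: the vector $X\Pi\beta$ is the orthogonal projection of $X\beta$ onto $X\cA$.

\begin{lemma}\label{lem:dist}
Under Assumption \ref{as:design}, $\|\beta-\Pi\beta\|\le(1+K)F_1(\beta)$ for all $\beta$.
\end{lemma}

Lemma \ref{lem:dist} says that the within-group penalty controls the distance to the true model. It also shows that $L$ has a minimizer. Indeed, $F_1(\beta)$ and $\|X\beta\|$ are bounded on a sublevel set of $L$, and hence so are $\beta-\Pi\beta$ and $\Pi\beta$.

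The function $F_0$ is smooth on $\cD$. Its gradient $v(\beta)$ has blocks
\[
v_i(\beta)=\sum_{j:\,\beta_{0j}\ne\beta_{0i}}\frac{\beta_i-\beta_j}{\|\beta_i-\beta_j\|}.
\]
Let $v_0=v(\beta_0)$ and $z=\Pi\T v_0=X\T XA(A\T X\T XA)^{-1}A\T v_0$. Written block by block, the irrepresentable condition printed in \citet{song2025} is
\begin{equation}\label{eq:printed}
\|z_i-z_{i+1}\|\le r_u\quad\text{whenever } i,\,i+1\in V_u .
\end{equation}
To state the corrected condition, let $\theta_n$ be the smallest nonnegative number such that
\begin{equation}\label{eq:theta}
(z-v_0)\T\beta=-v_0\T(\beta-\Pi\beta)\le\theta_nF_1(\beta)\quad\text{for all }\beta\in\R^{mp}.
\end{equation}
It is finite by Lemma \ref{lem:dist}.

\begin{assumption}\label{as:irrep}
$\limsup_{n\to\infty}\theta_n<1$.
\end{assumption}

In words, the between-group penalty saved by splitting a true group is, to first order, at most a fixed fraction of the within-group penalty incurred. The next lemma relates this to \eqref{eq:printed}. It is not needed for the proof of consistency.

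\begin{lemma}\label{lem:pairs}
We have $\theta_n\le\max_u\max_{i,j\in V_u}\|z_i-z_j\|/r_u$, with equality if no group has more than two members.
\end{lemma}

By Lemma \ref{lem:pairs}, Assumption \ref{as:irrep} holds as soon as the bound in \eqref{eq:printed} holds with a fixed margin for \emph{all} pairs in each group. This all-pairs bound is the analogue of the recovery conditions of \citet{panahi2017} and \citet{armacki2022}.

\subsection{Establishing consistency}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:design} and \ref{as:irrep}, if $\sqrt n\prec\lambda\prec n$, then $P(\cE_n)\to1$. More precisely, $1-P(\cE_n)=O(n/\lambda^2)$.
\end{theorem}

The proof of Theorem \ref{thm:main} writes $\hat\beta=\beta_0+h+d$, where $h=\Pi\hat\beta-\beta_0$ moves whole groups and $d=\hat\beta-\Pi\hat\beta$ splits them. The inequality $L(\hat\beta)\le L(\hat\beta-h)$ forces $h$ to be small, so different groups stay apart. The inequality $L(\hat\beta)\le L(\hat\beta-d)$ then forces $d=0$, so no group is split.

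Both steps are deterministic once $\|X\T\epsilon\|/\lambda$ is small. Consistency therefore extends to random designs and dependent errors. It is enough that $\|X\T\epsilon\|=O_P(\sqrt n)$, and that the bounds in Assumption \ref{as:design} and $\theta_n\le\theta$ hold with probability tending to one for some constants $K$ and $\theta<1$.

\subsection{Necessity of the irrepresentable condition}

The next theorem shows that Assumption \ref{as:irrep} cannot be relaxed.

\begin{theorem}\label{thm:converse}
Suppose Assumption \ref{as:design} holds.
\begin{enumerate}
\item If $\liminf\theta_n>1$ and $\sqrt n\prec\lambda\prec n$, then $P(\cE_n)\to0$.
\item Suppose the design is regular and the errors are i.i.d.\ from a fixed distribution with $\sigma>0$. Then $P(\cE_n)\to1$ for every sequence $\lambda$ with $\sqrt n\prec\lambda\prec n$ if and only if Assumption \ref{as:irrep} holds.
\end{enumerate}
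\end{theorem}

Theorem \ref{thm:converse} lets us test the printed condition \eqref{eq:printed}. In the two examples below, $p=1$, $\|X_i\|^2=n_i$, the errors are i.i.d.\ $N(0,1)$, and $\lambda$ is any sequence with $\sqrt n\prec\lambda\prec n$. Both designs are regular, and
\[
z_i=\frac{n_i}{\sum_{j\in V_u}n_j}\,r_uv_{0i},\qquad i\in V_u .
\]

\begin{example}[Consecutive pairs are not enough]\label{ex:one}
Let $\beta_0=(1,1,1,0,0,0)\T$ and $(n_1,\ldots,n_6)=k(1,4,7,4,4,4)$, with $k\to\infty$. Then
\[
v_0=(3,3,3,-3,-3,-3)\T,\qquad z=(3/4,\,3,\,21/4,\,-3,\,-3,\,-3)\T .
\]
The consecutive differences within groups have size $9/4$ or $0$, and $r_1=r_2=3$. So \eqref{eq:printed} holds strictly. However, taking $\beta=(0,0,1,0,0,0)\T$ in \eqref{eq:theta} gives $9/4\le2\theta_n$. Hence $\theta_n\ge9/8$, and $P(\cE_n)\to0$.
\end{example}

\begin{example}[Equality cannot be allowed]\label{ex:two}
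Let $\beta_0=(1,1,0,0)\T$ and $(n_1,\ldots,n_4)=k(1,3,2,2)$. Then $v_0=(2,2,-2,-2)\T$ and $z=(1,3,-2,-2)\T$. Condition \eqref{eq:printed} holds however the members of each group are ordered, and $\theta_n=1$ by Lemma \ref{lem:pairs}. We show in Section \ref{sec:converseproof} that $\limsup P(\cE_n)\le1/2$.
\end{example}

\section{Category collapsing for other losses and weights}\label{sec:gen}

The two comparisons are not tied to least squares or to equal weights. We first state a result for smooth losses, then check its conditions for generalized linear models, and finally turn to the adaptive penalty.

\subsection{Smooth loss functions}

Let $L(\beta)=\ell(\beta)+\lambda F(\beta)$, where $\ell(\beta)=\rho(Y,X\beta)$ for a loss function $\rho$. Theorem 3.1 of \citet{song2025} treats this setting under \eqref{eq:printed}. Since the setting includes least squares, that result also needs a correction. The following counterpart uses Hessian and consistency conditions that differ from their regularity conditions.

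\begin{theorem}\label{thm:general}
Let $\hat\beta$ minimize $L$, and let $\Gamma$ be a fixed positive definite matrix. Suppose
\begin{enumerate}
\item $\sqrt n\prec\lambda\prec n$;
\item $\ell$ is twice continuously differentiable on a fixed neighborhood of $\beta_0$, and $\nabla\ell(\beta_0)=O_P(\sqrt n)$;
\item $\sup_{\|\beta-\beta_0\|\le\tau_n}\|n^{-1}\nabla^2\ell(\beta)-\Gamma\|=o_P(1)$ whenever $\tau_n\to0$;
\item $\ell$ is convex, or $\hat\beta\to\beta_0$ in probability;
\item Assumption \ref{as:irrep} holds when $\Pi$ is defined with $\Gamma$ in place of $X\T X$.
\end{enumerate}
Then $P(\hat\beta\in\cA\cap\cD)\to1$.
\end{theorem}

Conditions 2--4 of Theorem \ref{thm:general} make the loss nearly quadratic in a region containing $\hat\beta$. The projection in condition 5 is built from the Hessian because this choice removes the interaction between $h$ and $d$.

\subsection{Generalized linear models}

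Consider independent observations $(x_{ik},y_{ik})$ from a model with canonical link, so that
\[
\ell(\beta)=\sum_{i=1}^m\sum_{k=1}^{n_i}\{b(x_{ik}\T\beta_i)-y_{ik}x_{ik}\T\beta_i\}.
\]
Let $b$ be smooth on $\R$ with $b''>0$, as in logistic and Poisson regression. Suppose $n_i/n\to\pi_i>0$, and that the predictors in each category are i.i.d.\ and bounded, with a nonsingular second moment matrix.

Then $\ell$ is convex, which gives condition 4. The score at $\beta_0$ is a sum of independent centered vectors with bounded variances, which gives condition 2. By the law of large numbers, $n^{-1}\nabla^2\ell(\beta_0)$ converges to the block diagonal matrix $\Gamma$ with blocks $\pi_i\E\{b''(x_{i1}\T\beta_{0i})x_{i1}x_{i1}\T\}$. Since $n^{-1}\nabla^2\ell$ is Lipschitz near $\beta_0$ uniformly in $n$, condition 3 follows.

\subsection{Adaptive weights}

Return to the linear model. Following \citet{zou2006}, \citet{song2025} also consider the penalty $\sum_{i<j}w_{ij}\|\beta_i-\beta_j\|$, where $w_{ij}=\|\hat\beta^{\rm ols}_i-\hat\beta^{\rm ols}_j\|^{-\gamma}$, $\gamma>0$, and $\hat\beta^{\rm ols}$ is the ordinary least squares estimate. They do not develop its theory. We read an infinite weight as the constraint $\beta_i=\beta_j$.

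\begin{theorem}\label{thm:adaptive}
If the design is regular and $n^{(1-\gamma)/2}\prec\lambda\prec n$, then with probability tending to one every adaptive PVF-LASSO estimate lies in $\cA\cap\cD$.
\end{theorem}

Theorem \ref{thm:adaptive} needs no irrepresentable condition. As with the adaptive LASSO, the weights on the zero differences diverge while the other weights stay bounded in probability.

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Proof of the main theorem}\label{sec:mainproof}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
We have $n\|\Pi\beta\|^2/K\le\|X\Pi\beta\|^2\le\|X\beta\|^2\le Kn\|\beta\|^2$, so $\Pi$ has operator norm at most $K$. Form $\tilde\beta\in\cA$ by replacing each block of $\beta$ with the first block of its group. Then $\|\beta-\tilde\beta\|\le F_1(\beta)$ and $\beta-\Pi\beta=(I-\Pi)(\beta-\tilde\beta)$.
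\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\hat\beta$ be any minimizer. Put $h=\Pi\hat\beta-\beta_0\in\cA$, $d=\hat\beta-\Pi\hat\beta$ and $\xi=2\|X\T\epsilon\|$. Since $Xh$ and $Xd$ are orthogonal,
\[
\|Y-X\hat\beta\|^2=\|\epsilon\|^2+\bigl(\|Xh\|^2-2\epsilon\T Xh\bigr)+\bigl(\|Xd\|^2-2\epsilon\T Xd\bigr).
\]
Subtracting $h$ or $d$ from $\hat\beta$ deletes the corresponding bracket.

\medskip\noindent\emph{Step 1: delete $h$.}
By the triangle inequality, $F$ changes by at most $F(h)\le m^2\|h\|$. Hence
\[
0\ge L(\hat\beta)-L(\hat\beta-h)\ge n\|h\|^2/K-(\xi+m^2\lambda)\|h\|,
\]
which gives
\begin{equation}\label{eq:h}
\|h\|\le K(\xi+m^2\lambda)/n .
\end{equation}
Fix $\delta>0$ such that $1-\theta_n\ge3\delta(1+K)$ for all large $n$, and work on the event $\xi\le\delta\lambda$. As $\E\xi^2=4\sigma^2\mathrm{tr}(X\T X)=O(n)$, Markov's inequality shows that this event has probability $1-O(n/\lambda^2)$. On it, $\|h\|\le K(\delta+m^2)\lambda/n\to0$. Since $\cD$ is open and $v$ is continuous, for all $n$ beyond a nonrandom threshold we have
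\begin{equation}\label{eq:near}
\beta_0+h\in\cD,\qquad\|v(\beta_0+h)-v_0\|\le\delta .
\end{equation}

\medskip\noindent\emph{Step 2: delete $d$.}
The point $\hat\beta-d=\beta_0+h$ lies in $\cA$, so $F_1$ vanishes there. Apply the Cauchy--Schwarz inequality, in the form $\|x+y\|-\|x\|\ge x\T y/\|x\|$, to each term of $F_0$. Then use \eqref{eq:theta} and \eqref{eq:near}, and finally Lemma \ref{lem:dist}:
\begin{equation}\label{eq:gain}
\begin{split}
F(\hat\beta)-F(\hat\beta-d)&\ge F_1(\hat\beta)+v(\beta_0+h)\T d\\
&\ge(1-\theta_n)F_1(\hat\beta)-\delta\|d\|\ \ge\ 2\delta\|d\|.
\end{split}
\end{equation}
Therefore
\[
0\ge L(\hat\beta)-L(\hat\beta-d)\ge-\xi\|d\|+2\delta\lambda\|d\|\ge\delta\lambda\|d\|.
\]
So $d=0$, and $\hat\beta=\beta_0+h\in\cA\cap\cD$.
\end{proof}

\subsection{Proofs concerning the irrepresentable condition}\label{sec:converseproof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
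The blocks of $v_0$ are constant on each group, and $A\T z=A\T v_0$. Hence $v_{0i}=r_u^{-1}\sum_{j\in V_u}z_j$ for $i\in V_u$, and
\[
(z-v_0)\T\beta=\sum_{u=1}^s\frac1{r_u}\sum_{i,j\in V_u,\ i<j}(z_i-z_j)\T(\beta_i-\beta_j).
\]
The bound follows from the Cauchy--Schwarz inequality. If $V_u=\{i,j\}$, take $\beta_i=z_i-z_j$ and all other blocks zero to get $\theta_n\ge\|z_i-z_j\|/2$. This proves the case of equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Consider $n$ with $\theta_n>0$. Since $F_1(\beta)=F_1(\beta-\Pi\beta)$, the number $\theta_n$ is the supremum of $-v_0\T e$ over $\{e:\Pi e=0,\ F_1(e)=1\}$. This set is compact by Lemma \ref{lem:dist}. Choose a nonrandom maximizer $e=e_n$, and note that $m^{-2}\le\|e\|\le1+K$.

On $\cE_n$, a minimizer has the form $\hat\beta=\beta_0+h\in\cD$ with $h\in\cA$. Then $Xh$ is orthogonal to $Xe$, and $F_1(\hat\beta+te)=t$ for $t\ge0$. The right derivative of $L(\hat\beta+te)$ at $t=0$ is nonnegative, so
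\begin{equation}\label{eq:deriv}
2\epsilon\T Xe\le\lambda(1-\theta_n)+\lambda\{v(\hat\beta)-v_0\}\T e .
\end{equation}
The bound \eqref{eq:h} did not use Assumption \ref{as:irrep}, and it gives $\|h\|=O_P(\lambda/n)$. As $v$ is Lipschitz near $\beta_0$,
\begin{equation}\label{eq:nec}
2\epsilon\T Xe\le\lambda(1-\theta_n)+O_P(\lambda^2/n)\quad\text{on }\cE_n .
\end{equation}

For part 1, divide \eqref{eq:nec} by $\lambda$. Since $\epsilon\T Xe=O_P(\sqrt n)$, we get $\theta_n-1\le o_P(1)$ on $\cE_n$. Hence $P(\cE_n)\to0$.

For part 2, sufficiency is Theorem \ref{thm:main}. Suppose Assumption \ref{as:irrep} fails. Then there is a subsequence along which $\theta_n>0$ and $\kappa_n=\max(1-\theta_n,n^{-1/4})\to0$. Take $\lambda=(n/\kappa_n)^{1/2}$ on this subsequence and $\lambda=n^{3/4}$ elsewhere, so that $\sqrt n\prec\lambda\prec n$. From now on, limits are along the subsequence, where
\[
\lambda(1-\theta_n)/\sqrt n\le\kappa_n^{1/2}\to0,\qquad\lambda^2/n^{3/2}\le n^{-1/4}\to0 .
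\]
Put $a=Xe/\sqrt n$ and $S_n=a\T\epsilon$. By regularity, $\|a\|$ is bounded away from $0$ and $\infty$. If $P(\cE_n)\to1$, then \eqref{eq:nec} shows that the positive part $S_n^+$ tends to $0$ in probability. Since $S_n$ has mean zero and bounded variance, it follows that $\E|S_n|=2\E S_n^+\to0$.

On the other hand, the inequality of \citet{mz1937} gives an absolute constant $c>0$ such that $\E|\sum_kZ_k|\ge c\,\E(\sum_kZ_k^2)^{1/2}$ for any finite family of independent, integrable, centered variables $Z_k$. Apply it to the $n$ terms of $a\T\epsilon$, and then apply Jensen's inequality to the Euclidean norm of $(|Z_1|,\ldots,|Z_n|)$. This gives $\E|S_n|\ge c\mu\|a\|$, where $\mu>0$ is the expected absolute value of one error. We have a contradiction.
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{ex:two}]
When $p=1$, the gradient $v$ is constant near $\beta_0$. Since $\theta_n=1$, it follows from \eqref{eq:h} and \eqref{eq:deriv} that $P(\cE_n)\le P(\epsilon\T Xe\le0)+o(1)$. The variable $\epsilon\T Xe$ is normal with mean zero and positive variance, so the last probability is $1/2$.
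\end{proof}

\subsection{Proofs for Section \ref{sec:gen}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Choose $K$ so that the eigenvalues of $\Gamma$ lie in $[1/K,K]$. Lemma \ref{lem:dist} then applies with $(n\Gamma)^{1/2}$ in the role of $X$. For any $\tau_n\to0$, Taylor's theorem and conditions 1--3 show that, with probability tending to one,
\begin{equation}\label{eq:taylor}
L(\beta_0+x)-L(\beta_0)\ge n\|x\|^2/(4K)-(1+m^2)\lambda\|x\|\quad\text{for all }\|x\|\le\tau_n .
\end{equation}
For large $n$, the right side is positive on the sphere $\|x\|=(\lambda/n)^{1/2}$. If $\ell$ is convex, this places $\hat\beta-\beta_0$ inside that sphere. So $\hat\beta$ is consistent in either case of condition 4. Choose $\tau_n\to0$ with $P(\|\hat\beta-\beta_0\|\le\tau_n)\to1$. Then \eqref{eq:taylor} gives $\hat\beta-\beta_0=O_P(\lambda/n)$.

Define $h$, $d$ and $\delta$ as in Section \ref{sec:mainproof}. Both $h$ and $d$ are $O_P(\lambda/n)$, so \eqref{eq:near} and \eqref{eq:gain} hold with probability tending to one. Conditions 1--3 also give
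\[
\nabla\ell(\beta_0+h+td)=n\Gamma(h+td)+o_P(\lambda),
\]
uniformly in $t\in[0,1]$. Take the inner product with $d$ and integrate over $t$. Since $d\T\Gamma h=0$ and $d\T\Gamma d\ge0$, we obtain $\ell(\hat\beta)-\ell(\hat\beta-d)\ge-o_P(\lambda)\|d\|$. Together with \eqref{eq:gain}, this gives $0\ge\lambda\{2\delta-o_P(1)\}\|d\|$. Hence, with probability tending to one, $d=0$ and $\hat\beta\in\cA\cap\cD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Regularity gives $\hat\beta^{\rm ols}-\beta_0=O_P(n^{-1/2})$. So there are positive, finite random variables $w_0$ and $w_1$, with $w_0=O_P(1)$ and $1/w_1=O_P(n^{-\gamma/2})$, such that $w_{ij}\le w_0$ on $C_0$ and $w_{ij}\ge w_1$ on $C_1$ with probability tending to one. Work on this event. Define $h$, $d$ and $\xi$ as in Section \ref{sec:mainproof}, and put $R=\xi+m^2w_0\lambda=O_P(\sqrt n+\lambda)$.

Deleting $h$ leaves the within-group differences unchanged, so Step 1 gives $\|h\|\le KR/n=o_P(1)$. Deleting $d$ and using Lemma \ref{lem:dist} gives
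\[
0\ge\lambda w_1F_1(\hat\beta)-R\|d\|\ge\{\lambda w_1/(1+K)-R\}\|d\|.
\]
Now $R/(\lambda w_1)=O_P(n^{(1-\gamma)/2}/\lambda+n^{-\gamma/2})=o_P(1)$. Hence, with probability tending to one, every minimizer has $d=0$ and $\beta_0+h\in\cD$.
\end{proof}

\end{document}
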